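# Learning and Lifetime in Energy Harvesting: Optimal Exponents for Maximin Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—A radio frequency (RF) source keeps $p$ sensor nodes alive by transmitting energy on one of $m$ channels with unknown harvesting distributions. The network dies when one of its batteries, each of capacity $B$, runs empty. We determine how long it can live and what learning costs. Under mild regularity conditions, the largest mean lifetime is $e^{\gamma^*B+o(B)}$ for an explicit min–max exponent $\gamma^*$. We give a polynomial-time algorithm, *Maximin Balance*, that attains this lifetime without knowing the distributions. Its probability of dying within $n$ slots is at most $(e^{-\gamma^*B/m}+ne^{-\gamma^*B})e^{o(B)}$. The second term is unavoidable on every instance, and the first is unavoidable in the worst case. Learning therefore divides the exponent of early failure by exactly the number of channels, whatever the number of nodes. This holds whenever $\log p=o(B)$, and that range cannot be enlarged.

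**Index Terms**—Multi-Armed Bandits, Energy Harvesting, Network Lifetime, Ruin Probability, Large Deviations

## I. Introduction

Wireless charging allows sensors to work in places where their batteries cannot be replaced. A dedicated source transmits on one frequency band, or channel, at a time, and each node harvests a random amount of energy from it. A channel that suits one node may starve another. The source must find this out while the nodes are already spending their reserves.

Ghosh, Verma and Hanawal [1] modelled this task as a Maximin Multi-Armed Bandit. Their aim was to keep every node alive for as long as possible, and they argued that the cost of learning does not grow with the number of nodes. As a proxy for lifetime they used regret against the channel with the largest minimum mean. Their model has no batteries, and they left battery-dependent channel selection for future work.

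We study the lifetime itself. The best policy then switches channels as the batteries fluctuate, and its performance depends on the full distributions. Moreover, the relevant failure probabilities are exponentially small in $B$. At that confidence level an estimate needs order $B$ samples, which is enough time to empty a battery.

Our answer can be stated as a rule for sizing batteries. To survive $n$ slots with probability $1-\delta$ on all regular instances with $\gamma^*\ge\gamma$, the necessary and sufficient capacity is

$$
B=(1+o(1))\,\frac{\max\{\log(n/\delta),\ m\log(1/\delta)\}}{\gamma}, \tag{1}
$$

provided $p=(n/\delta)^{o(1)}$. A source that knows the distributions needs only the first entry of the maximum. Our contributions are as follows.

- In Section II, we add batteries to the model of [1] and define the two exponents that govern the lifetime.
- In Section III, we present Maximin Balance. We prove a finite-$B$ guarantee for all bounded distributions, with arbitrary dependence between nodes, together with matching lower bounds.
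- In Section IV, we evaluate the results on explicit examples.

**Related Work:** The line of work in [1] was continued in [2], which learns transmit power levels. The proof of the $p$-free regret bound in [1] treats a union over nodes as an intersection, so it does not settle how learning scales with $p$. We do not use that bound.

The closest results concern survival bandits, posed as an open problem in [3]. Riou, Honda and Sugiyama [4] treat a single uncapped budget. They prove a lower bound on the ruin probability and match it by dividing the budget among the arms. For $p=1$, our exponent $\bar\gamma$ and the change of measure behind Theorem 3 are theirs. Dividing the budget does not extend to several batteries, because every channel used alone may kill some node.

Several resources appear in bandits with knapsacks [5], [6]. Replenishment is allowed in [7], which assumes a known arm that never drains any resource. These works bound regret, and work on learning in queues [8] bounds mean queue lengths. They do not identify optimal failure exponents. Such exponents are known in wireless scheduling [9], [10], for a fixed number of queues and a scheduler that knows which queue each action serves. Our soft-maximum potential and the tilting proof of Theorem 2(ii) are standard in that literature.

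The main new result is achievability with unknown vector distributions, uniformly in the number of nodes. Its proof conditions on failure and then thins the resulting atypical data to a small subsample that represents a part of the true law. The thinning is related to soft local times [11] and to couplings in smoothed online learning [12], [13]. Our balancing rules use Blackwell's approachability argument [14]. The efficient rule also borrows from kernel defensive forecasting [15] and from polynomial approximation in kernel spaces [16].

## II. Problem Setting

There are $m$ channels and $p$ nodes. In slot $t$ the source selects a channel $I_t\in[m]$ using its past observations. It then observes the *net drain* $X_t\in[-1,1]^p$, whose $j$th entry is the energy consumed minus the energy harvested by node $j$. Given the past, $X_t$ has law $\nu_{I_t}$. The *instance* $(\nu_1,\dots,\nu_m)$ is unknown. A channel may also stand for a pair consisting of a band and a power level.

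Each battery has capacity $B$ and starts full. The vector of missing energy and the network lifetime are

$$
D_0=0,\qquad D_t=(D_{t-1}+X_t)^+,\qquad \tau=\min\{t:\|D_t\|_\infty\ge B\}.
$$

Equivalently, $D_t$ is a vector of queue lengths and $\tau$ is the first overflow time.

Let $\mathcal W$ be the set of probability vectors on the nodes. We write $\rho(f)$ for the integral of $f$ against a measure $\rho$. For $w\in\mathcal W$ define

$$
M_i(\lambda,w)=\int e^{\lambda w\cdot x}\,\nu_i(dx),\qquad \gamma_i(w)=\sup\{\lambda\ge0:M_i(\lambda,w)\le1\}.
$$

Thus $\gamma_i(w)$ is the classical ruin exponent of the $w$-weighted battery when only channel $i$ is used. Our two exponents are

$$
\gamma^*=\inf_{w\in\mathcal W}\ \max_{i}\gamma_i(w),\qquad \bar\gamma=\inf_{w\in\mathcal W}\ \frac1m\sum_{i}\gamma_i(w).
$$

They satisfy $\gamma^*/m\le\bar\gamma\le\gamma^*$.

For finite $B$ we use versions with a small margin $\varepsilon\in(0,1)$. Put $L=\log(1/\varepsilon)$ and

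$$
f_{\lambda,w}(x)=e^{\lambda(w\cdot x+\varepsilon)},\qquad \gamma_{i,\varepsilon}(w)=\max\{\lambda\in[0,L]:\nu_i(f_{\lambda,w})\le1\}.
$$

Define $\gamma^*_\varepsilon$ and $\bar\gamma_\varepsilon$ from $\gamma_{i,\varepsilon}$ as above.

The following conditions let us remove the margin uniformly in $p$. For $\kappa\in(0,1)$, an instance is *$\kappa$-regular* if:

- **(a)** some mixture of channels has mean drain at most $-\kappa$ at every node;
- **(b)** $\gamma^*\le1/\kappa$;
- **(c)** $\operatorname{Var}_{\nu_i}(w\cdot X)\ge\kappa\operatorname{Var}_{\nu_l}(w\cdot X)$ for all channels $i,l$ and all $w\in\mathcal W$.

Condition (a) says that the network is sustainable, and (b) says that it carries some risk. Condition (c) holds, for example, if the nodes are independent as in [1] and all their variances are at least $\kappa$.

## III. Algorithm

Maximin Balance takes an accuracy $\varepsilon$, where $1/\varepsilon$ is an integer, and sets

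$$
k=\varepsilon^{-2},\qquad R=\lceil\varepsilon B\rceil,\qquad T=kR,\qquad N=\varepsilon^9B.
$$

It works in blocks of $k$ slots. At the start of a block it computes, from the current vector $D$,

$$
\Phi=k^2\log\sum_j e^{D_j/k^2},\qquad w_j=e^{(D_j-\Phi)/k^2}.
$$

So $\Phi$ is a soft maximum of the deficits, and $w\in\mathcal W$ emphasizes the weakest nodes. An *episode* is a maximal run of consecutive blocks that start with $\Phi>\varepsilon B$.

**Scores.** Let $\Lambda=\{0,\varepsilon,2\varepsilon,\dots\}\cap[0,L]$. Let $\chi$ equal $1$ on $(-\infty,1+\varepsilon^3]$, equal $0$ on $[1+2\varepsilon^3,\infty)$, and be linear in between. The *score* of a finite measure $\rho$ is

$$
h(\rho,w)=\max_{\lambda\in\Lambda}\ \lambda\,\chi\big(\rho(f_{\lambda,w})\big).
$$

It is a smoothed estimate of the ruin exponent.

**Balancing.** Number the slots and blocks of an episode from 1. For block $r\le R$, let $w_r$ be its weight vector, $i_r$ its channel and $S_r$ its total drain vector. Its *charge* is

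$$
y_r=(w_r\cdot S_r+\varepsilon k)^+\in[0,2k].
$$

Let $\mathcal A$ be the family of subsets of $[T]$ of size at most $2N$. For $A\in\mathcal A$ define

$$
\rho_{A,r}(f)=\frac1N\sum_{s\in A,\ s\le(r-1)k}f(X_s),\qquad h_r(A)=h(\rho_{A,r},w_r),
$$

$$
U_r(i,A)=\sum_{u\le r}y_u\,h_u(A)\Big(\frac1m-\mathbf 1\{i_u=i\}\Big).
$$

Keeping all the $U_r(i,A)$ small gives every channel its share of the charge, as weighted by the scores of any small subsample. Either of two rules achieves this.

- **Exponential rule.** Choose $i_r$ to maximize $\sum_{A\in\mathcal A}h_r(A)\exp(\varepsilon^6U_{r-1}(i,A))$.
- **Kernel rule.** Let $z_r\in\mathbb R^{[T]\times\Lambda}$ have entries $z_r(s,\lambda)=T^{-1/2}f_{\lambda,w_r}(X_s)\mathbf 1\{s\le(r-1)k\}$. Choose $i_r$ to minimize $\sum_{u<r:\,i_u=i}y_u\exp\langle z_u,z_r\rangle$.

The kernel rule picks the channel that has been charged least in similar situations. It never enumerates $\mathcal A$, and it needs $\mathrm{poly}(m,p,B,1/\varepsilon)$ operations per block. All ties go to the lowest index.

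> **Maximin Balance**
>
> **Input:** $m,p,B,\varepsilon$. For each block:
>
> 1. Compute $\Phi$ and $w$.
> 2. If $\Phi\le\varepsilon B$, *probe* the next channel in cyclic order. Once every channel has been probed in $\lceil B^2\rceil$ blocks, fix $\hat\nu_i$ as the empirical law of the probing samples of channel $i$.
> 3. If $\Phi>\varepsilon B$ and the $\hat\nu_i$ are not yet fixed, apply the balancing rule to the data of the current episode. Beyond block $R$ of the episode, select any channel.
> 4. If $\Phi>\varepsilon B$ and the $\hat\nu_i$ are fixed, select a channel that maximizes $h(\hat\nu_i,w)$.
> 5. Transmit on the selected channel for $k$ slots.

### A. Lifetime Analysis

Our main guarantee needs no regularity assumption.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\min\{\varepsilon_0,1/m\}$ and $B\ge\varepsilon^{-20}\log(2p)$. On every instance and for every $n\ge1$, Maximin Balance with the exponential rule satisfies*

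$$
\mathbb P\{\tau\le n\}\le e^{-(\bar\gamma_\varepsilon-\sqrt\varepsilon)B}+n\,e^{-(\gamma^*_\varepsilon-\sqrt\varepsilon)B}.
$$

*The kernel rule satisfies the same bound when $B\ge C(\varepsilon)\log(2p)$, where $C(\varepsilon)$ depends only on $\varepsilon$.*

The first term is a one-time risk incurred while learning. The second is a constant risk per slot, and the next theorem shows that its exponent is optimal on every regular instance.

**Theorem 2.** *Fix $m$ and $\kappa$. Let $B\to\infty$ along any sequence of $\kappa$-regular instances with $\log p=o(B)$.*

*(i) With either rule, and with $\varepsilon\to0$ slowly enough as a function of $B/\log(2p)$, Maximin Balance satisfies, uniformly in $n$,*

$$
\mathbb P\{\tau\le n\}\le\big(e^{-\bar\gamma B}+ne^{-\gamma^*B}\big)e^{o(B)},\qquad \mathbb E[\tau]\ge e^{\gamma^*B-o(B)}.
$$

*(ii) Every policy, even one that knows the instance, satisfies $\mathbb E[\tau]\le e^{\gamma^*B+o(B)}$. If $n/B\to\infty$, it also satisfies*

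$$
\mathbb P\{\tau>n\}\le\exp\big(-ne^{-\gamma^*B-o(B)}\big).
$$

Neither the learning term nor the condition on $p$ can be removed.

**Theorem 3.** *Let $\gamma>0$, $\ell\in[m]$, $p\ge1$ and $0<\kappa\le\min\{\tanh(\gamma/2),1/\gamma\}$. Put $n_0=\lceil2(B+1)/\tanh(\gamma/2)\rceil$. There is a finite family of $\kappa$-regular instances with independent nodes, $\gamma^*=\gamma$ and $\bar\gamma=\ell\gamma/m$, such that every policy satisfies:*

*(i) on some instance of the family, $\mathbb P\{\tau\le n_0\}\ge\frac12e^{-\bar\gamma(B+1)}$;*

*(ii) on every instance of the family, $\mathbb P\{\tau>n\}\le\exp\big(-\frac12(p-1)\lfloor n/n_0\rfloor e^{-\gamma(B+1)}\big)$ for all $n$.*

Since $\bar\gamma\ge\gamma^*/m$, the case $\ell=1$ shows that learning costs a worst-case factor of exactly $m$ in the exponent of early failure. Part (ii) shows that the lifetime exponent falls below $\gamma^*$ once $\log p\ge\beta B$ for any fixed $\beta>0$.

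**Corollary 1.** *Fix $m$, and fix $\gamma,\kappa$ as in Theorem 3. Consider the infimal capacity for which one policy ensures $\mathbb P\{\tau\le n\}\le\delta$ on all $\kappa$-regular instances with $p$ nodes and $\gamma^*\ge\gamma$. Let $n\to\infty$ with $\delta\le1/2$, $\log(1/\delta)=o(n)$ and $\log p=o(\log(n/\delta))$. Then this capacity is given by (1). If the policy may depend on the instance, it is $(1+o(1))\log(n/\delta)/\gamma$.*

We also obtain a many-budget version of the ruin bound of [4].

**Corollary 2.** *In the regime of Theorem 2, suppose that the batteries start at level $B$ and have unlimited capacity. There is a policy, not depending on the instance, under which the probability that some battery ever empties is at most $e^{-\bar\gamma B+o(B)}$. Theorem 3(i) also holds in this model.*

## IV. Examples

These examples are computed analytically.

**Lifetime v/s Battery Information:** Let $m=p\ge2$ and $0<v<1/(2m)$. On channel $i$ let

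$$
X_j=\tfrac14\xi_j+\tfrac1{2m}-\tfrac12\mathbf 1\{j=i\}-v,
$$

where the $\xi_j$ are independent uniform signs. Every fixed channel, including the maximin channel of [1], drains $m-1$ nodes and gives mean lifetime $O(B)$.

Round robin maximizes the smallest long-run charging rate. Under it, each node follows a walk with steps $\xi/4-v$, up to a bounded error. The ruin exponent of this walk is $(32+o(1))v$ as $v\to0$.

Now take any $w$, put $u=\|w\|_\infty\ge1/m$, and select a channel $i$ with $w_i=u$. The mean of $w\cdot X$ is at most $-mvu$, and $\|w\|_2^2\le u$. Hence

$$
\log M_i(\lambda,w)\le u\,(\lambda^2/32-mv\lambda),
$$

so $\gamma^*\ge32mv$. For small $v$, using the battery levels multiplies the lifetime exponent of round robin by at least about $m$.

**Battery Size v/s Number of Channels and Nodes:** By (1), learning needs no extra capacity, to first order, when $n\ge\delta^{-(m-1)}$. For short missions with $\log n=o(\log(1/\delta))$, it needs $m$ times the capacity of an informed source. The number of nodes affects neither statement within the range of Corollary 1.

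## V. Conclusion and Future Extensions

We determined the optimal lifetime exponent of a wirelessly charged network and attained it without knowledge of the harvesting distributions. For early failure, our algorithm replaces the maximum over channels in $\gamma^*$ by an average. This loses a factor of at most $m$ for subexponentially many nodes, and no policy has a better worst-case factor.

The optimality of $\bar\gamma$ is a worst-case statement, since a policy tuned to one instance attains $\gamma^*$ there. The full trade-off between instances remains to be described, as does the regime where $\log p$ is proportional to $B$. Our thresholds on $B$ are far from practical, especially for the kernel rule. An efficient rule with a threshold polynomial in $1/\varepsilon$ would be valuable.

## VI. Appendix

Until the end of the proof of Theorem 1 we assume its hypotheses, with $C(\varepsilon)\ge\varepsilon^{-20}$. Numerical inequalities involving $\varepsilon$ hold once $\varepsilon_0$ is small enough. We often use $R\le2\varepsilon B$, $T\le2B/\varepsilon$, and $f_{\lambda,w}\le2/\varepsilon$ for $\lambda\in[0,L]$.

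**Lemma 1** (Freedman [17, Theorem 1.6]). *Let $(H_t)$ be a martingale with $H_0=0$, increments bounded in absolute value by $c$, and sum of conditional variances at most $V$. For $x>0$,*

$$
\mathbb P\Big\{\sup_t|H_t|\ge x\Big\}\le2\exp\Big(-\frac{x^2}{2V+2cx}\Big).
$$

**Lemma 2.** *Let $(X_t,J_t)$ be a finite sequence in $[-1,1]^p\times\{0,1\}$ adapted to $(\mathcal G_t)$. Suppose that $\sum_t\mathbb E[J_t\mid\mathcal G_{t-1}]\le N'$ for a constant $N'\ge N$. Put*

$$
H_t(f)=\sum_{s\le t}\big(J_sf(X_s)-\mathbb E[J_sf(X_s)\mid\mathcal G_{s-1}]\big).
$$

*With probability at least $1-4e^{-\varepsilon^{10}N'/4}$, we have $|H_t(f_{\lambda,w})|\le\varepsilon^3N'/2$ for all $t$, all $\lambda\in[0,L]$ and all $w\in\mathcal W$.*

*Proof.* For a monomial $g(x)=x_{j_1}\cdots x_{j_d}$ with $d\ge0$, Lemma 1 with $c=2$ and $V=N'$ gives

$$
\mathbb P\Big\{\sup_t|H_t(g)|\ge(d+1)\varepsilon^5N'\Big\}\le2e^{-(d+1)\varepsilon^{10}N'/4}.
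$$

There are at most $p^d$ monomials of degree $d$, and $pe^{-\varepsilon^{10}N'/4}\le1/2$. The union of all these events thus has probability at most $4e^{-\varepsilon^{10}N'/4}$.

The function $(w\cdot x)^d$ is a convex combination of monomials of degree $d$. Outside the union we therefore have

$$
|H_t(f_{\lambda,w})|\le e^{\lambda\varepsilon}\sum_{d\ge0}\frac{\lambda^d}{d!}(d+1)\varepsilon^5N'\le2(1+L)\varepsilon^4N'\le\varepsilon^3N'/2.\qquad\square
$$

The next lemma applies even when $\rho$ approximates only a part of $\nu_i$.

**Lemma 3.** *Let $\mu\le\nu_i$ be a nonnegative measure with $|\rho(f_{\lambda,w})-\mu(f_{\lambda,w})|\le\varepsilon^3$ for all $\lambda\in\Lambda$. Then*

$$
h(\rho,w)\ge\gamma_{i,\varepsilon}(w)-\varepsilon,\qquad\text{and}\qquad \mu(f_{\lambda,w})\le1+3\varepsilon^3\ \text{ for }0\le\lambda\le h(\rho,w).
$$

*Proof.* By convexity in $\lambda$, we have $\mu(f_{\lambda,w})\le\nu_i(f_{\lambda,w})\le1$ on $[0,\gamma_{i,\varepsilon}(w)]$. At the largest grid point of this interval, $\chi(\rho(f_{\lambda,w}))=1$. This proves the first claim.

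For the second, note that $\mu(f_{0,w})\le1$. If $h(\rho,w)>0$, then some grid point $\lambda'\ge h(\rho,w)$ has $\rho(f_{\lambda',w})<1+2\varepsilon^3$. Hence $\mu(f_{\lambda',w})\le1+3\varepsilon^3$, and convexity extends this bound to $[0,\lambda']$. $\square$

**Lemma 4.** *Run either balancing rule for $R$ blocks, with arbitrary weights and drains. Then $U_R(i,A)\le\varepsilon^2B$ for all $i\in[m]$ and $A\in\mathcal A$.*

*Proof. Exponential rule.* Let $W_r=\sum_{i,A}\exp(\varepsilon^6U_r(i,A))$, and let $b_i$ be the quantity maximized in block $r$. Each exponent changes by at most $2L\varepsilon^4\le1$ in a block. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$
W_r\le(1+4L^2\varepsilon^8)W_{r-1}+\varepsilon^6y_r\Big(\frac1m\sum_ib_i-b_{i_r}\Big)\le(1+4L^2\varepsilon^8)W_{r-1}.
$$

Also $\log|\mathcal A|\le2N\log(eT/(2N))\le2N(1+10L)$. Consequently

$$
\varepsilon^6U_R(i,A)\le\log(m|\mathcal A|)+4L^2\varepsilon^8R=O(L^2\varepsilon^9B),
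$$

which is at most $\varepsilon^8B$.

*Kernel rule.* Let $\Psi(z)=\bigoplus_{d\ge0}z^{\otimes d}/\sqrt{d!}$, so that $\langle\Psi(z),\Psi(z')\rangle=e^{\langle z,z'\rangle}$. Put

$$
F_{r,i}=\sum_{u\le r}y_u\big(\mathbf 1\{i_u=i\}-1/m\big)\Psi(z_u).
$$

These vectors sum to zero over $i$, and the rule minimizes $\langle F_{r-1,i},\Psi(z_r)\rangle$. The minimum is therefore nonpositive, which gives

$$
\sum_i\|F_{r,i}\|^2\le\sum_i\|F_{r-1,i}\|^2+y_r^2e^{\|z_r\|^2}.
$$

Since $\|z_r\|^2\le4|\Lambda|/\varepsilon^2$, we obtain $\|F_{R,i}\|\le C_1(\varepsilon)\sqrt B$.

Let $c_{A,\lambda}$ be $\sqrt T/N$ times the indicator vector of $A\times\{\lambda\}$. Then

$$
\rho_{A,r}(f_{\lambda,w_r})=\langle z_r,c_{A,\lambda}\rangle\in[0,4/\varepsilon],\qquad \|c_{A,\lambda}\|^2\le2T/N\le4\varepsilon^{-10}.
$$

Thus $h_r(A)$ is a continuous function of these $|\Lambda|$ inner products, and the function depends only on $\varepsilon$. By Weierstrass's theorem, a polynomial depending only on $\varepsilon$ approximates it within $\varepsilon^4$ on $[0,4/\varepsilon]^\Lambda$. Each monomial is linear in $\Psi$, because

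$$
\prod_{a=1}^d\langle z,c_a\rangle=\big\langle\Psi(z),\sqrt{d!}\;c_1\otimes\cdots\otimes c_d\big\rangle.
$$

Hence there is a vector $c_A$ with $\|c_A\|\le C_2(\varepsilon)$ and $|h_r(A)-\langle\Psi(z_r),c_A\rangle|\le\varepsilon^4$ for all $r$. As $\sum_ry_r\le4B/\varepsilon$,

$$
U_R(i,A)\le4\varepsilon^3B+C_1(\varepsilon)C_2(\varepsilon)\sqrt B.
$$

This is at most $\varepsilon^2B$ when $C(\varepsilon)$ is large enough. $\square$

The following lemma is the central step.

**Lemma 5.** *Run either balancing rule for $R$ blocks, where each $w_r$ is a function of the earlier observations. Let $E$ be the event $\sum_{r\le R}y_r\ge(1-4\varepsilon)B$. Then*

$$
\mathbb P(E)\le2e^{-(\bar\gamma_\varepsilon-5L\varepsilon)B}.
$$

*Proof.* Assume $\mathbb P(E)>0$. Add independent uniform variables $V_1,\dots,V_T$ on $[0,1]$, independent of the observations. Let $\mathcal G_t=\sigma(X_s,V_s:s\le t)$ and $\mathbb Q=\mathbb P(\cdot\mid E)$.

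Let $\pi_t(x_1,\dots,x_t)$ be the probability of $E$ given the first $t$ observations. Put

$$
q_t(x)=\frac{\pi_t(X_1,\dots,X_{t-1},x)}{\pi_{t-1}(X_1,\dots,X_{t-1})},
$$

with $q_t\equiv1$ if the denominator vanishes. Under $\mathbb Q$ and given $\mathcal G_{t-1}$, the vector $X_t$ has density $q_t$ with respect to $\nu_{I_t}$, and $V_t$ is an independent uniform variable.

*Step 1: thinning.* Define

$$
a_{i,t}(x)=\min\Big\{1,\ \frac1N\sum_{s\le t:\,I_s=i}q_s(x)\Big\},\qquad \mu_{i,t}(dx)=a_{i,t}(x)\,\nu_i(dx).
$$

Both are $\mathcal G_{t-1}$-measurable, and $\mu_{i,t}\le\nu_i$. Put

$$
\beta_t=N\,(a_{I_t,t}-a_{I_t,t-1})/q_t\in[0,1],
$$

with $\beta_t=1$ where $q_t=0$. Call slot $t$ *kept* if $V_t\le\beta_t(X_t)$, and let $A_i$ be the set of kept slots that use channel $i$. Since $\beta_t(x)=1$ whenever $a_{I_t,t}(x)<1$,

$$
t\text{ is not kept}\quad\Longrightarrow\quad a_{I_t,t}(X_t)=1. \tag{2}
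$$

For every bounded $f$, the conditional expectations telescope:

$$
\sum_{s\le t}\mathbb E_{\mathbb Q}\big[\mathbf 1\{s\in A_i\}f(X_s)\mid\mathcal G_{s-1}\big]=N\mu_{i,t}(f).
$$

For $f=1$ the right side is at most $N$. So we may apply Lemma 2 under $\mathbb Q$ to each channel, with $N'=N$. Since $4me^{-\varepsilon^{10}N/4}\le1/2$, there is an event $G$ with $\mathbb Q(G)\ge1/2$ on which

$$
\Big|\frac1N\sum_{s\in A_i,\,s\le t}f_{\lambda,w}(X_s)-\mu_{i,t}(f_{\lambda,w})\Big|\le\frac{\varepsilon^3}2
$$

for all $i,t,w$ and $\lambda\in[0,L]$. Taking $\lambda=0$ shows that $A_i\in\mathcal A$ on $G$.

Within a block, $\mu_{i,t}$ gains mass at most $k/N$. Hence $\mu_{i,t}(f_{\lambda,w})$ changes by at most $2k/(\varepsilon N)\le\varepsilon^3/2$. On $G$, Lemma 3 therefore applies with $\rho=\rho_{A_i,r}$ and $\mu=\mu_{i,t}$, for every channel $i$ and every slot $t$ of block $r$.

Set $\lambda_r=h_r(A_{i_r})$, using the same formula for $h_r$ if $A_{i_r}\notin\mathcal A$. This number is $\mathcal G_{(r-1)k}$-measurable. On $G$, for $t$ in block $r$, Lemma 3 gives

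$$
\frac1m\sum_ih_r(A_i)\ge(\bar\gamma_\varepsilon-\varepsilon)^+,\qquad \mu_{i_r,t}(f_{\lambda_r,w_r})\le1+3\varepsilon^3. \tag{3}
$$

*Step 2: balance.* Lemma 4 holds on every path and for all members of $\mathcal A$, so on $G$ it applies to the random sets $A_i$. On $E\cap G$ we get

$$
\begin{aligned}
\sum_r\lambda_ry_r&=\sum_ry_r\,\frac1m\sum_ih_r(A_i)-\sum_iU_R(i,A_i)\\
&\ge(\bar\gamma_\varepsilon-\varepsilon)^+(1-4\varepsilon)B-\varepsilon B.
\end{aligned}\tag{4}
$$

*Step 3: a variable of mean one under $\mathbb P$.* For $t$ in block $r$, define

$$
g_t=a_{i_r,t}\,f_{\lambda_r,w_r}+\varepsilon^3,\qquad Z_t=\frac{g_t(X_t)}{\nu_{i_r}(g_t)},\qquad Z=\prod_{r=1}^R\frac{1+\prod_{t\in\text{block }r}Z_t}2.
$$

The function $g_t$ is $\mathcal G_{t-1}$-measurable. Thus $\mathbb E_{\mathbb P}[Z_t\mid\mathcal G_{t-1}]=1$, and so $\mathbb E_{\mathbb P}[Z]=1$.

On $G$, (3) gives $\log\nu_{i_r}(g_t)\le4\varepsilon^3$. If $t$ is not kept, (2) gives

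$$
\log g_t(X_t)\ge\lambda_r(w_r\cdot X_t+\varepsilon).
$$

At most $2mN$ slots are kept on $G$, and for each of them

$$
\log g_t(X_t)\ge-3L\ge\lambda_r(w_r\cdot X_t+\varepsilon)-5L.
$$

For $c\ge0$ we have $\log(1+e^{u-c})\ge u^+-c$. Applying this in each block shows that, on $G$,

$$
\log Z\ge\sum_r\lambda_ry_r-R\log2-4\varepsilon^3T-10mNL\ge\sum_r\lambda_ry_r-3\varepsilon B.
$$

Together with (4) and $\bar\gamma_\varepsilon\le L$, this yields $\log Z\ge(\bar\gamma_\varepsilon-5L\varepsilon)B$ on $E\cap G$. By Markov's inequality,

$$
\tfrac12\mathbb P(E)\le\mathbb P(E\cap G)\le e^{-(\bar\gamma_\varepsilon-5L\varepsilon)B}.\qquad\square
$$

**Proof of Theorem 1.** We may assume $\gamma^*_\varepsilon>\sqrt\varepsilon$, since otherwise the bound is trivial. We let the process continue after $\tau$.

The potential satisfies $\Phi\ge\|D\|_\infty$ and changes by at most 1 per slot. Initially $\Phi=k^2\log p\le\varepsilon B$. So the network cannot die in a probing block. Every episode follows a probing block and starts with $\Phi\le\varepsilon B+k$.

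*Claim 1: in a block of an episode with weight $w$ and total drain $S$, the potential increases by at most $w\cdot S+2$.*

Let primes denote values at the end of the block. We have $D'_j\le\max\{D_j+S_j,k\}$ and $|S_j|\le k$. Hence

$$
e^{(\Phi'-\Phi)/k^2}\le\sum_jw_je^{S_j/k^2}+p\,e^{1/k-\varepsilon B/k^2}\le1+\frac{w\cdot S}{k^2}+\frac2{k^2}.
$$

The last step uses $e^u\le1+u+u^2$ and $\varepsilon^5B\ge\log(epk^2)$. Taking logarithms proves the claim.

*Claim 2: given the past, a balancing episode causes death with probability at most $2e^{-(\bar\gamma_\varepsilon-5L\varepsilon)B}$.*

Suppose that death occurs in block $r+1$ of the episode. If $r<R$, then $\Phi\ge B-k$ after $r$ blocks, and Claim 1 gives

$$
\sum_{u\le r}y_u\ge B-\varepsilon B-2k-2R.
$$

If $r\ge R$, then $\Phi>\varepsilon B$ after $R$ blocks, and Claim 1 gives

$$
\sum_{u\le R}y_u\ge\varepsilon kR-k-2R.
$$

Both bounds are at least $(1-4\varepsilon)B$. Couple the episode with a run of the balancing rule that continues for exactly $R$ blocks. Charges are nonnegative, so death implies the event $E$ of Lemma 5 for that run. This proves the claim.

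Next, the probing samples can be drawn in advance as independent sequences. Apply Lemma 2 to them with $J_t=1$ and $N'=k\lceil B^2\rceil$. Except with probability $4me^{-\varepsilon^8B^2/4}\le e^{-LB}$,

$$
|\hat\nu_i(f_{\lambda,w})-\nu_i(f_{\lambda,w})|\le\varepsilon^3\quad\text{for all }i,\ w\text{ and }\lambda\in[0,L]. \tag{5}
$$

*Claim 3: given estimates that satisfy (5), each later episode causes death with probability at most $e^{-(\gamma^*_\varepsilon-3L\varepsilon)B}$.*

Put $\lambda=\gamma^*_\varepsilon-\varepsilon\ge\varepsilon$. By Lemma 3 with $\mu=\nu_i$, the selected channel $i$ has score at least $\lambda$, and hence $\nu_i(f_{\lambda,w})\le1+3\varepsilon^3$. By Claim 1,

$$
\mathbb E\big[e^{\lambda(\Phi'-\Phi)}\mid\text{past}\big]\le\exp(2\lambda-\lambda\varepsilon k+3\varepsilon^3k)\le1.
$$

So $e^{\lambda\Phi}$, observed at block boundaries and stopped at the end of the episode, is a nonnegative supermartingale. By the maximal inequality, $\Phi$ reaches $B-k$ with probability at most $e^{-\lambda(B-\varepsilon B-2k)}$. The claim follows.

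There are at most $m\lceil B^2\rceil$ balancing episodes, and at most $n$ episodes begin by slot $n$. Therefore

$$
\mathbb P\{\tau\le n\}\le2m\lceil B^2\rceil e^{-(\bar\gamma_\varepsilon-5L\varepsilon)B}+e^{-LB}+ne^{-(\gamma^*_\varepsilon-3L\varepsilon)B}.
$$

The theorem follows from $\bar\gamma_\varepsilon\le L$, $\log(3m\lceil B^2\rceil)\le\varepsilon B$ and $6L\varepsilon\le\sqrt\varepsilon$. $\square$

**Lemma 6.** *Fix $m$, $\kappa$ and $\zeta\in(0,1)$. There are $\varepsilon_1,c>0$ such that every $\kappa$-regular instance, with any number of nodes, satisfies:*

*(i) $\gamma^*_\varepsilon\ge\gamma^*-\zeta$ and $\bar\gamma_\varepsilon\ge\bar\gamma-\zeta$ for all $\varepsilon\le\varepsilon_1$;*

*(ii) for some $w$, $\log M_i(\gamma^*+2\zeta,w)\ge c$ for all $i$.*

*Proof.* Put

$$
K=m/\kappa+2,\qquad v=\kappa^2e^{-2K}/K,\qquad c_0=ve^{-K}/2,\qquad \varepsilon_1=\min\{\kappa/2,\ e^{-K},\ c_0\zeta\}.
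$$

Call $w$ *quiet* if $w\cdot X$ has variance below $v$ on some channel.

Suppose that $w$ is quiet. By (a) and (c), on some channel $l$ the variable $w\cdot X$ has mean at most $-\kappa$ and variance below $v/\kappa$. The inequality $e^u\le1+u+u^2e^{|u|}/2$ gives

$$
\log M_l(K,w)\le-K\kappa+\frac{K^2e^{2K}v}{2\kappa}=-\frac{K\kappa}2.
$$

Hence $\gamma_l(w)\ge\gamma_{l,\varepsilon}(w)\ge K$. The maximum and the average of the $\gamma_{i,\varepsilon}(w)$ are then both at least $K/m$, which exceeds $\gamma^*$ by (b).

Suppose that $w$ is not quiet. Then $\partial_\lambda^2M_i\ge2c_0$ on $[0,K]$ for every $i$. So $G_i(\lambda)=(M_i(\lambda,w)-1)/\lambda$ has derivative at least $c_0$ on $(0,K]$. Let $g=\min\{\gamma_i(w),K\}$. If $g>\zeta$, then $G_i(g)\le0$, and at $\lambda=g-\zeta$ we obtain

$$
M_i(\lambda,w)\le1-c_0\zeta\lambda\le e^{-\lambda\varepsilon}.
$$

Thus $\gamma_{i,\varepsilon}(w)\ge\min\{\gamma_i(w),K\}-\zeta$ in all cases. If the truncation at $K$ affects some channel, the truncated maximum and average are both at least $K/m>\gamma^*$. This proves (i).

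For (ii), choose $w$ with $\max_i\gamma_i(w)<\gamma^*+\zeta$. It is not quiet, and $G_i(\gamma^*+\zeta)>0$ for every $i$. Since $\gamma^*+2\zeta\le K$, we get $M_i(\gamma^*+2\zeta,w)\ge1+2c_0\zeta^2$. $\square$

**Proof of Theorem 2.** (i) Since $B/\log(2p)\to\infty$, we can let $\varepsilon\to0$ while the hypothesis of Theorem 1 holds. Lemma 6(i) then gives the probability bound.

Condition (a) and Hoeffding's lemma give $\gamma^*\ge2\kappa$, so $\bar\gamma\ge2\kappa/m$. For every fixed $\zeta>0$ it follows that $\mathbb P\{\tau\le e^{(\gamma^*-\zeta)B}\}\to0$. This gives the bound on the mean.

(ii) Fix $\zeta\in(0,1)$. Take $w$ and $c$ from Lemma 6(ii), and put $\lambda=\gamma^*+2\zeta$. Start from any history. Let $Y_t$ be the sum of $w\cdot X$ over the next $t$ slots, and let $\sigma$ be the first $t$ with $Y_t\ge B$. The network is dead after these $\sigma$ slots, and $Y_\sigma\le B+1$.

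Let $\tilde{\mathbb P}$ be the law obtained by replacing each $\nu_i$ with $e^{\lambda w\cdot x}\nu_i(dx)/M_i(\lambda,w)$. By convexity, the drift of $Y$ under $\tilde{\mathbb P}$ is $\partial_\lambda\log M_i\ge c/\lambda$ on every channel. Optional stopping gives $\tilde{\mathbb E}[\sigma]\le\lambda(B+1)/c$. So $\tilde{\mathbb P}\{\sigma\le n_1\}\ge1/2$ for $n_1=\lceil2\lambda(B+1)/c\rceil=O(B)$.

At time $\sigma$, the likelihood ratio of $\mathbb P$ to $\tilde{\mathbb P}$ is

$$
e^{-\lambda Y_\sigma}\prod_{t\le\sigma}M_{I_t}(\lambda,w)\ge e^{-\lambda(B+1)}.
$$

From any history, death within $n_1$ slots therefore has probability at least $\alpha=\frac12e^{-\lambda(B+1)}$. Hence $\mathbb P\{\tau>n\}\le e^{-\alpha\lfloor n/n_1\rfloor}$ and $\mathbb E[\tau]\le n_1/\alpha$. As $\zeta$ is arbitrary, both claims follow. $\square$

**Proof of Theorem 3.** The drains are independent signs. On a *good* channel, each equals $+1$ with probability $1/(1+e^\gamma)$. A *bad* channel differs only at node 1, whose drain equals $+1$ with probability $e^\gamma/(1+e^\gamma)$. For each $\ell$-subset $S\subseteq[m]$, let $\mathbb P_S$ refer to the instance whose good channels are those in $S$.

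On a good channel $\mathbb E[e^{\gamma X_j}]=1$ for every $j$, so Jensen's inequality gives $\gamma_i(w)\ge\gamma$ for all $w$. When $w$ is concentrated on node 1, good channels have exponent $\gamma$ and bad channels have exponent 0. Thus $\gamma^*=\gamma$ and $\bar\gamma=\ell\gamma/m$. Good channels have mean drain $-\tanh(\gamma/2)$, and all channels have the same covariance matrix. The instances are therefore $\kappa$-regular.

(i) Let $\tilde{\mathbb P}$ be the law when every channel is bad. Let $Y_t^{(i)}$ be the total drain of node 1 on channel $i$ up to slot $t$, and let $\sigma$ be the first time that $\sum_iY_t^{(i)}\ge B$. Under $\tilde{\mathbb P}$ this sum has drift $\tanh(\gamma/2)$, so $\tilde{\mathbb P}\{\sigma\le n_0\}\ge1/2$ as above.

The likelihood ratio of a good channel to a bad one is $e^{-\gamma x_1}$. By the inequality of arithmetic and geometric means,

$$
\begin{aligned}
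\binom m\ell^{-1}\sum_S\mathbb P_S\{\sigma\le n_0\}
&=\tilde{\mathbb E}\Big[\binom m\ell^{-1}\sum_Se^{-\gamma\sum_{i\in S}Y_\sigma^{(i)}};\ \sigma\le n_0\Big]\\
&\ge\tfrac12e^{-\ell\gamma(B+1)/m}.
\end{aligned}
$$

Since $\tau\le\sigma$, part (i) follows.

(ii) The drains of nodes $2,\dots,p$ are independent across nodes and slots, whatever the policy. By the same computation with $m=\ell=1$, each of these nodes accumulates a drain of $B$ within a given window of $n_0$ slots with probability at least $\frac12e^{-\gamma(B+1)}$. Disjoint windows give $(p-1)\lfloor n/n_0\rfloor$ independent events, and each of them implies $\tau\le n$. $\square$

**Proof of Corollary 1.** Let $b=\max\{\log(n/\delta),m\log(1/\delta)\}/\gamma$. Then $b\to\infty$, $b=o(n)$ and $\log p=o(b)$. Fix $\zeta\in(0,1)$.

For $B=(1+\zeta)b$, Theorem 2(i) bounds the failure probability by $2\delta e^{-\zeta\gamma b/m+o(b)}\le\delta$, uniformly over the class.

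For the converse it suffices, by monotonicity in the capacity, to consider $B=(1-\zeta)b$. If the second entry attains the maximum in $b$, Theorem 3(i) with $\ell=1$ gives a failure probability of at least $\frac12\delta e^{\gamma(\zeta b-1)/m}>\delta$. Otherwise, Theorem 2(ii) on an instance with $\gamma^*=\gamma$ gives

$$
\mathbb P\{\tau>n\}\le\exp\big(-\delta e^{\zeta\gamma b-o(b)}\big)<1-\delta.
$$

A source that knows the instance can set $\hat\nu_i=\nu_i$ from the start, which removes the first term in Theorem 1. The same argument then applies with $b=\log(n/\delta)/\gamma$. $\square$

**Proof of Corollary 2.** For $l=0,1,\dots$, put $B_l=2^lB$ and $T_l=\lceil2B_l/\varepsilon\rceil$. In epoch $l$, restart Maximin Balance and run it for $T_l$ slots. Give it the virtual capacity $B_l/(1+\varepsilon)$ and the virtual drains $(X_t+\varepsilon\mathbf 1)/(1+\varepsilon)$.

If the virtual network survives the epoch, every node's true drain over its first $t$ slots is below $B_l-\varepsilon t$. A battery that starts the epoch at level at least $B_l$ then stays positive and ends at level at least $B_{l+1}$.

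The $\varepsilon$-margin exponents of the virtual instance are at least $\gamma_{i,3\varepsilon}(w)$. Let $\varepsilon\to0$ slowly. By Theorem 1 and Lemma 6(i), the probability that some epoch fails is at most

$$
\sum_{l\ge0}(1+T_l)\,e^{-(\bar\gamma-o(1))B_l}=e^{-\bar\gamma B+o(B)}.
$$

The proof of Theorem 3(i) uses only sums of drains, so it also applies to uncapped batteries. $\square$
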